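# A Short Primal Proof of the Accuracy Bound for Sampled Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yu and Joachims train structural SVMs with kernels by building each cutting plane from a small random sample. Their main theorem bounds the resulting loss of accuracy. We give a short proof of this bound that uses no duality and no imported convergence result: one telescoping sum counts the iterations, and Hoeffding's inequality does the rest. The proof also accounts for the resampling loop in their algorithm, whose effect on the sample distribution the original argument overlooks. We obtain the published bound for every training set size when the loop is omitted or suitably capped, and for the unmodified algorithm under a mild condition on that size. A counterexample shows that the published statement is false without some such condition.

### Categories and Subject Descriptors

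I.2.6 [**Artificial Intelligence**]: Learning

### General Terms

Algorithms, Theory

### Keywords

Structural SVMs, Cutting Planes, Random Sampling

## 1. INTRODUCTION

Cutting-plane methods train a structural SVM by collecting affine lower bounds on its empirical loss. With kernels, an exact cut involves all $N$ training examples, which makes it expensive to use. The linear time algorithm of Yu and Joachims [13, Algorithm 3] therefore builds each cut from $r$ sampled examples. Their main theorem [13, Theorem 2] asserts that, with probability at least $1-\delta$, the output $w^*$ and the minimizer $v^*$ of the training objective $P$ satisfy

$$P(w^*)\le P(v^*)+C\left(\epsilon+\sqrt{\frac{4C\bar\Delta R^2}{r}\log\frac{\bar T}{\delta}}\right),\qquad \bar T=\frac{8C\bar\Delta R^2}{\epsilon^2}. \tag{1}$$

Here $C$ is the regularization constant, $\epsilon$ is the stopping tolerance, and $\bar\Delta$ and $R$ bound the losses and the feature differences.

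The published proof has several layers. It counts iterations by comparing two quadratic programs, passing to the dual, and importing a bound on dual progress [11, Proposition 17]. It then compares the sampled model with a second model made of exact cuts. These two parts make conflicting demands. The count needs every stored cut to be violated, so the algorithm resamples until this happens. The comparison needs every stored sample to be uniform, which after resampling it need not be.

In this paper we replace the dual argument by a primal inequality that is linear in the violation of the new cut. Because it is linear, cuts need to be violated only on average, and the conflict disappears. One short proof then gives (1), with its published constants, in three cases:

- for every $N$, if the first sample is always stored, so that samples have the distribution assumed in the proof in [13];
- for every $N$, if resampling is limited to at most $\bar T/\delta$ draws per iteration;
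- for the algorithm exactly as printed, if $N\le\bar T/\delta$.

For the printed algorithm with unrestricted $N$, inequality (1) is false, as we show in Section 6. In that case our theorem supplies an additional $\log N$ under the square root, and the counterexample shows that a term of this order is necessary.

## 2. STRUCTURAL SVMS

Let $(x_1,y_1),\dots,(x_N,y_N)$ be training examples, $\Delta\ge0$ a loss function, and $\Psi$ a joint feature map into a real Hilbert space. Write

$$\delta\Psi_i(y)=\Psi(x_i,y_i)-\Psi(x_i,y),\qquad \bar\Delta=\max_{i,y}\Delta(y_i,y),\qquad R=\max_{i,y}\|\delta\Psi_i(y)\|.$$

With the slack variables eliminated, the training problem takes the following form.

**Optimization Problem 1.**

$$\min_w\ P(w)=\tfrac12\|w\|^2+CL(w),\qquad L(w)=\frac1N\sum_{i=1}^N\max_{y}\big[\Delta(y_i,y)-w\cdot\delta\Psi_i(y)\big].$$

The function $L$ is convex and $R$-Lipschitz, with $L(0)\le\bar\Delta$. Taking $y=y_i$ shows that $L\ge0$.

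We need one fact about objectives of this form. If $h$ is convex and $w$ minimizes $H=\frac12\|\cdot\|^2+Ch$, then

$$H(u)\ge H(w)+\tfrac12\|u-w\|^2\quad\text{for all }u. \tag{2}$$

Indeed, for $0<s<1$ we have

$$H(w)\le H(w+s(u-w))\le(1-s)H(w)+sH(u)-\tfrac12s(1-s)\|u-w\|^2.$$

Subtract $H(w)$, divide by $s$, and let $s\to0$.

The only result we import is Hoeffding's inequality [3]: if $Z_1,\dots,Z_r$ are independent, have mean $\mu$, and lie in an interval of length $2B$, then $\Pr(\frac1r\sum_jZ_j>\mu+\gamma)\le\exp(-r\gamma^2/(2B^2))$ for all $\gamma\ge0$.

## 3. RELATED WORKS

The closest work is [13] itself, and we know of no other proof of (1). We keep two of its ideas: applying Hoeffding's inequality at the single point $v^*$, and comparing $w^*$ with $v^*$ through the final cutting-plane model. Severyn and Moschitti [9] adapt the method to tree kernels and imbalanced classes. Bertsimas and Li [1] analyze subsampled cuts for mixed-integer problems. Liang, Monteiro and Zhang [8] bound the error of other stochastic cutting-plane methods by the amount their models overshoot at the optimum.

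For exact cuts, iteration bounds of order $1/\epsilon$ are known [10]. Ours has order $1/\epsilon^2$, which is all that (1) requires. Bounding the step length by (2) and then using Lipschitz continuity is standard for bundle methods; see Liang and Chen [7, Section 3], where the cuts are tangent to the loss. We arrange these ingredients so that a stored cut need not be tangent, valid, or even violated.

The probabilistic devices are also classical. Bounding an expected running time by the drift of a potential is familiar from Wald's identity [12] and drift analysis [2]. Leclère [6] uses a stopped potential for sampled cuts that have been shifted down to be valid. The averaging over cyclic shifts in Lemma 1 is in the spirit of Katona's cycle method [4].

## 4. THE CUT SUBSAMPLING ALGORITHM

The algorithm is a regularized, sampled version of Kelley's method [5]. We describe it with an extra parameter $M\in\{1,2,\dots,\infty\}$ that limits resampling.

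### 4.1 The Linear Time Algorithm

At the current iterate $w_t$, let $\hat y_i$ attain the $i$-th maximum in $L(w_t)$, and put

$$\psi_i=\delta\Psi_i(\hat y_i),\qquad c=\frac1N\sum_{i=1}^N\Delta(y_i,\hat y_i),\qquad I=\{i:\Delta(y_i,\hat y_i)>0\}.$$

As is implicit in [13], we assume that $\psi_i=0$ for $i\notin I$. This holds whenever only the correct label has zero loss. (For other losses, add to $I$ the indices with $\psi_i\ne0$. Nothing below changes.) A sample $S\in I^r$, drawn with replacement, defines the cut

$$\ell_S(w)=c-\frac{|I|}{Nr}\sum_{j=1}^r w\cdot\psi_{S_j}.$$

Every such cut is $R$-Lipschitz and has $\ell_S(0)\le\bar\Delta$. Its mean over uniform $S$ is the exact cut $\bar\ell(w)=c-\frac1N\sum_iw\cdot\psi_i$, which satisfies

$$\bar\ell\le L,\qquad \bar\ell(w_t)=L(w_t). \tag{3}$$

**Algorithm 1** Cut subsampling with at most $M$ draws per iteration

For $t=0,1,2,\dots$:

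1. Set $f_t=\max\{0,\ell_0,\dots,\ell_{t-1}\}$ and $F_t=\frac12\|\cdot\|^2+Cf_t$.
2. Compute $w_t=\operatorname{argmin}F_t$ and $\xi_t=f_t(w_t)$.
3. If $L(w_t)\le\xi_t+\epsilon$, set $T=t$ and return $w^*=w_t$.
4. Draw independent uniform samples $S\in I^r$ until one is *accepted*, meaning that $\ell_S(w_t)>\xi_t+\epsilon$, or until $M$ samples have been drawn.
5. Store the cut of the last sample as $\ell_t$.

In step 4 we have $L(w_t)>0$, so $I$ is nonempty. The choice $M=\infty$ gives Algorithm 3 of [13], and $M=1$ removes its resampling loop.

### 4.2 Complexity per Iteration

Let $K=\min(M,N)$.

**Lemma 1.** *Given the earlier iterations, the expected number of draws in step 4 is at most $K$.*

*Proof.* The bound $M$ is trivial. Identify $I$ with the integers modulo $n=|I|$. For any $S$, the cuts of the $n$ shifts $(S_1+k,\dots,S_r+k)$ average to $\bar\ell$. Since $\bar\ell(w_t)>\xi_t+\epsilon$, at least one shift is accepted. Each shift of a uniform sample is uniform, so a draw is accepted with probability at least $1/n\ge1/N$. ∎

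## 5. ANALYSIS OF THE ALGORITHM

We first count the iterations. We then show that, with probability at least $1-\delta$, no drawn cut is much too high at $v^*$.

### 5.1 Termination

**Theorem 1.** *For every $M$, Algorithm 1 stops almost surely, and*

$$\mathbb E[T]\le\frac{2\bar\Delta}{\epsilon}+\frac{2C\bar\Delta R^2}{\epsilon^2}.$$

*Proof.* Let $Q_t=F_t(w_t)$ and $\Phi_t=\xi_t+R^2Q_t/\epsilon$. Then $\Phi_0=0$. Since $C\xi_t\le Q_t\le F_t(0)\le C\bar\Delta$, we always have $\Phi_t\le\bar\Delta+C\bar\Delta R^2/\epsilon$.

Suppose $t<T$, and put $d=\|w_{t+1}-w_t\|$. From $F_{t+1}\ge F_t$ and (2) we get $Q_{t+1}-Q_t\ge d^2/2$. Also $\ell_t(w_{t+1})\le\xi_{t+1}$, so

$$\ell_t(w_t)-\xi_t\ \le\ \xi_{t+1}-\xi_t+Rd\ \le\ \xi_{t+1}-\xi_t+\frac{R^2d^2}{2\epsilon}+\frac\epsilon2\ \le\ \Phi_{t+1}-\Phi_t+\frac\epsilon2. \tag{4}$$

Given the earlier iterations, the left side has mean at least $\epsilon$. Indeed, either a sample is accepted before the $M$-th draw, or $\ell_t$ is the $M$-th draw, whose mean at $w_t$ is $L(w_t)>\xi_t+\epsilon$ by (3). Thus each iteration raises $\Phi$ by at least $\epsilon/2$ in expectation. Summing over $t<\min(T,k)$ gives

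$$\frac\epsilon2\,\mathbb E[\min(T,k)]\le\mathbb E[\Phi_{\min(T,k)}]\le\bar\Delta+\frac{C\bar\Delta R^2}{\epsilon}.$$

Let $k\to\infty$. ∎

When $M=\infty$, the left side of (4) always exceeds $\epsilon$, so the same bound holds for $T$ itself.

### 5.2 Accuracy of Solution

Fix $\delta\in(0,1)$ with $\delta\le\bar T$, so that the logarithm in (1) is nonnegative.

**Theorem 2.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$P(w^*)\le P(v^*)+C(\epsilon+\gamma),\qquad\text{where }\ \gamma=\sqrt{\frac{2C\bar\Delta R^2}{r}\log\frac{K\bar T}{\delta}}.$$

*Proof.* Suppose first that $\epsilon\le2CR^2$. Theorem 1 then gives $\mathbb E[T]\le6C\bar\Delta R^2/\epsilon^2\le\bar T$. By Lemma 1, the total number $D$ of draws has $\mathbb E[D]\le K\bar T$.

Call a draw $S$ *bad* if $\ell_S(v^*)>L(v^*)+\gamma$. By (2),

$$C\bar\Delta\ge P(0)\ge P(v^*)+\tfrac12\|v^*\|^2\ge\|v^*\|^2.$$

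Hence, given everything before the draw, $\ell_S(v^*)$ is an average of $r$ independent variables within $R\sqrt{C\bar\Delta}$ of $c$. Their mean is at most $L(v^*)$ by (3). By Hoeffding's inequality, the draw is bad with probability at most $\delta/(K\bar T)$. Whether a $k$-th draw takes place is decided before it is made, so

$$\Pr(\text{some draw is bad})\le\sum_{k\ge1}\Pr(D\ge k)\,\frac{\delta}{K\bar T}\le\delta.$$

If no draw is bad, then $f_T(v^*)\le L(v^*)+\gamma$. The stopping rule and the minimality of $w^*$ now give

$$P(w^*)\le F_T(w^*)+C\epsilon\le F_T(v^*)+C\epsilon\le P(v^*)+C(\epsilon+\gamma).$$

The remaining case $\epsilon>2CR^2$ needs no probability. Put $d=\|w^*-v^*\|$. The function $P-F_T$ is $2CR$-Lipschitz, so (2) gives

$$P(w^*)-P(v^*)\le F_T(w^*)-F_T(v^*)+2CRd\le-\tfrac12d^2+2CRd\le2C^2R^2<C\epsilon.\qquad∎$$

**Corollary 1.** *If $M\le\bar T/\delta$ or $N\le\bar T/\delta$, then (1) holds with probability at least $1-\delta$. If $M=1$, it holds for every $N$ with the constant $4$ replaced by $2$.*

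*Proof.* If $K\le\bar T/\delta$, then $\log(K\bar T/\delta)\le2\log(\bar T/\delta)$. If $M=1$, then $K=1$. ∎

The condition on $N$ is mild. Under the usual scaling $C=C_0N$, it holds for all $N$ as soon as $\epsilon^2\le8C_0\bar\Delta R^2$. The experiments in [13] use $\epsilon=10^{-3}$, $C_0\ge0.01$, $\bar\Delta=1$ and $R=2$, which gives $\bar T\ge3\cdot10^5N$.

## 6. A COUNTEREXAMPLE

The proof is now complete. This section shows that the hypothesis of Corollary 1 cannot be dropped. The idea is to let a single rare example keep the exact cut barely violated. The accepted samples are then mostly unrepresentative ones.

### 6.1 Setup

Take the labels $\{A,B,O,\star\}$ and the feature space $\mathbb R^2$, and write $w=(p,q)$. There are $m\ge25$ examples with true label $A$, another $m$ with true label $B$, and one with true label $O$, so $N=2m+1$.

For each example, the true label has loss $0$ and $\Psi(x_i,y_i)=0$. The other two labels in $\{A,B,O\}$ have loss $8$ and $\delta\Psi_i=(1,0)$. Table 1 specifies the label $\star$. Example $i$ thus contributes $\max\{0,\,8-p,\,s_i(w)\}$ to $NL(w)$.

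| True label | Count | $\Delta(y_i,\star)$ | $\delta\Psi_i(\star)$ | $s_i(w)$ |
|---|---|---|---|---|
| $A$ | $m$ | $1$ | $(0,0)$ | $1$ |
| $B$ | $m$ | $7$ | $(1/m,\,1)$ | $7-p/m-q$ |
| $O$ | $1$ | $4$ | $(-1,0)$ | $4+p$ |

**Table 1: Loss, feature difference and margin violation of the label $\star$.**

Set $C=100$ and $\epsilon=4-4/(mr)$. Then $\bar\Delta=8$, $1\le R^2\le2$, $3<\epsilon<4$, and $400<\bar T<1500$.

### 6.2 Quality of the Solution

**Theorem 3.** *On this instance, Algorithm 1 with $M=\infty$ satisfies*

$$\Pr\Big(P(w^*)>P(v^*)+C\big(\epsilon+\tfrac14\big)\Big)\ge1-\frac{r3^r}{N}.$$

*Consequently, for every $\delta\in(0,1)$ there are instances on which (1) fails with probability arbitrarily close to $1$.*

*Proof.* At $w_0=0$ we have $L(w_0)=8>\epsilon$, and every maximizing label has loss $8$. All samples give the accepted cut $\ell_0(w)=8-p$. Therefore $w_1=(8,0)$ and $\xi_1=0$.

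At $w_1$, the unique maximizing label of every example is $\star$. So $I$ contains all examples, $c=4$, and $L(w_1)=4>\epsilon$. A sample that avoids $O$ and has $k$ entries of type $B$ gives $\ell_S(w_1)=4-8k/(mr)$. It is accepted exactly when $k=0$. Every accepted sample therefore either contains $O$ or consists entirely of type $A$. The stored sample is uniform among the accepted ones, so it contains $O$ with probability at most

$$\frac{r/N}{(m/N)^r}\le\frac{r3^r}{N}.$$

Otherwise $\ell_1$ is the constant $4$, which gives $w_2=(4,0)$ and $\xi_2=4$. Since

$$L(w_2)=\frac{4m+(7m-4)+8}{N}=\frac{11}2-\frac{3}{2N}\le\xi_2+\epsilon,$$

the algorithm returns $w^*=w_2$. The point $u=(8,7)$ has $L(u)=(m+12)/N=\frac12+\frac{23}{2N}$. As $N\ge51$,

$$P(w^*)-P(v^*)\ge P(w_2)-P(u)=8-\frac{113}{2}+100\Big(5-\frac{13}N\Big)>425>C\big(\epsilon+\tfrac14\big).$$

Finally, the square root in (1) is at most $80\sqrt{\log(1500/\delta)/r}$. Choose $r$ to make this at most $\frac14$, and then let $m\to\infty$. ∎

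Taking $m=50r3^r$ already gives failure probability above $0.99$, with $\log N=O(r)$. So for $M=\infty$, the term $\log K=\log N$ in Theorem 2 cannot be replaced by any function that is $o(\log N)$.

## 7. CONCLUSIONS

The accuracy bound for sampled cuts follows from the primal inequality (4) and Hoeffding's inequality at the optimum. The auxiliary quadratic programs, the dual progress bound and the model of exact cuts are all unnecessary. So is the resampling loop: without it, the algorithm has the same bound on its expected number of iterations and satisfies (1) for every training set size, with a smaller constant.

Our counterexample uses a training set exponentially large in $r$ and a finely tuned tolerance, so it does not call the experiments of [13] into question. It also uses four labels and unequal losses. We have not determined whether unlimited resampling can violate (1) for binary classification with the zero-one loss.
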